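\documentclass[a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\def\R{\mathbb R}
\def\bP{\mathbb P}
\def\bE{\mathbb E}
\def\cH{\mathcal H}
\def\cP{\mathcal P}
\def\cN{\mathcal N}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Pro}[Th]{Proposition}
\newtheorem{Le}[Th]{Lemma}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title[The $F$-madogram estimator for max-mixture models]{Identifiability and asymptotic normality in $F$-madogram estimation for three max-mixture spatial models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Max-mixture, madogram, identifiability, non-linear least squares, analytic continuation}

\begin{document}

\begin{abstract}
Ahmed, Maume-Deschamps, Ribereau and Vial showed that the least squares $F$-madogram estimator of a max-mixture process is consistent if the madogram identifies the $d$ parameters. They conjectured that $d$ lags are enough in their examples. We settle the question for their three models, which mix a truncated extremal Gaussian process with an inverse Smith, Brown--Resnick or truncated extremal Gaussian process. Injectivity fails for every set of $d$ lags. On the other hand, let the mixing coefficient lie in $(0,1)$, and let the design contain $d+1$ generic lags at which the process is not independent. Then the true parameter is identified if and only if two lags are shorter than every truncation range. In that case the estimator is strongly consistent for ergodic replications, with known margins or with ranks. It is asymptotically normal under polynomial strong mixing, if the parameter is interior and no lag equals a range.
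\end{abstract}

\maketitle

\section{Introduction}

Extreme rainfall often strikes neighbouring stations together, while stations further apart are only weakly linked at high levels. The max-mixture processes of \cite{WT} describe this by taking the maximum of an asymptotically dependent process and an asymptotically independent one. When the first is a truncated extremal Gaussian (TEG) process, the dependence class changes with the distance (see \cite{BGT}).

These models are usually fitted by composite likelihood. In \cite{AMRV}, Ahmed, Maume-Deschamps, Ribereau and Vial fit the $F$-madogram by least squares on a finite set $\cH$ of lags. Their main result, Theorem 4.1, says that the limit points of the estimator have the true madogram on $\cH$. Consistency follows if the madogram is injective in the parameter. In their Remark 4.1 they conjecture that this holds in their examples once $|\cH|$ is at least the number $d$ of parameters. They also leave asymptotic normality open. The later consistency theorem of \cite{AMR1}, for a criterion based on $F^\lambda$-madograms, rests on two unproved injectivity hypotheses. The space-time procedure of \cite{AMR2} is assessed numerically. The general limit theorems for rank-based estimators of tail models in \cite{EKKS,LEV} take identifiability as an assumption.

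We remove the injectivity hypothesis for the three max-mixture models of \cite{AMRV}. First, the conjecture fails for every set of $d$ lags, even at parameters where the Jacobian is invertible. Second, one more lag is generically enough. Suppose that the mixing coefficient is in $(0,1)$ and that $\cH$ contains $d+1$ lags, outside a null set, at which the process is not independent. The parameter is then identified exactly when two lags are shorter than every truncation range. With $2d+1$ such lags the null set does not depend on the parameter, and beyond some fixed number of lags no null set is needed. For these designs we obtain strong consistency, also with unknown margins and ergodic replications. If no lag equals a range, we obtain an exponential bound for independent replications and, at interior parameters, asymptotic normality under polynomial strong mixing.

The main idea is to continue the madogram to complex lags, where the two components separate asymptotically. The passage from a whole curve to finitely many generic lags is the dimension count of Sontag \cite{So}; see also \cite{Pre} for the count at a fixed parameter. That argument concerns analytic responses and separates only parameters that the whole curve distinguishes. Here the curve is only piecewise analytic, and the difficulty is to find what each piece determines. Once identification and the rank condition are proved, the limit theory follows the classical lines of \cite{Je} for least squares and of \cite{GNB,NGCD} for rank madograms.

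Section \ref{S2} recalls the models. Section \ref{S3} studies the $F$-madogram at complex lags. Section \ref{S4} contains the identification and estimation theorems, and Section \ref{S5} applies them to randomly located sites. Section \ref{S6} concludes.

\section{Main tools}\label{S2}

All processes are stationary and isotropic, and a lag is a distance $h>0$.

\subsection{The $F$-madogram}
Let $U$ and $V$ be the probability integral transforms of a process at two sites at distance $h$, and let $\delta_h(u)=\bP(U\le u,V\le u)$. The \textbf{$F$-madogram} \cite{CNP} is
$$\nu(h)=\frac12\bE|U-V|=\frac12-\int_0^1\delta_h(u)\,du .$$

\subsection{Max-stable models}
Let $\Phi$ be the standard normal distribution function, and put
$$w(t)=\sqrt{(1-e^{-t})/2},\qquad \kappa=1-2^{-1/2}.$$
We use three families of extremal coefficients $\Theta$.

\textbf{Smith model} \cite{Sm}: $\Theta(h)=2\Phi(h/\theta)$.

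\textbf{Brown--Resnick model} \cite{KSH}, with variogram $2\sigma^2(1-e^{-h/\theta})$: $\Theta(h)=2\Phi(\sigma w(h/\theta))$.

\textbf{TEG model} \cite{Sc}, with correlation $e^{-h/\theta}$ and storms of diameter $R$:
$$\Theta(h)=2-\alpha(h/R)\{1-w(h/\theta)\}\quad(h<R),\qquad \Theta(h)=2\quad(h\ge R).$$
We call $R$ the \emph{range}. The overlap function is $\alpha=\alpha_k$ for a fixed $k\in\{1,2\}$, where
$$\alpha_1(t)=1-t,\qquad \alpha_2(t)=\frac4\pi\int_t^1\sqrt{1-u^2}\,du .$$
The function $\alpha_1$ is the one used in \cite{AMRV}. It is exact for intervals on a line, while $\alpha_2$ is exact for disks in the plane. Our results hold for both.

\begin{Le}\label{two}
Let $0<h_1<h_2$. In the TEG model, the map $(R,\theta)\mapsto(\Theta(h_1),\Theta(h_2))$ is injective on $\{R>h_2\}$, with invertible differential. In each of the three families, the restriction of $\Theta$ to any interval $(0,h_*)$ determines the parameters, and its derivatives in the parameters are linearly independent there.
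\end{Le}

\begin{proof}
The function $\alpha$ is the tail integral of a log-concave density, so $A=-\alpha'/\alpha$ is positive and non-decreasing on $(0,1)$. Let
$$G=\frac{w'}{1-w}=\frac{1-2w^2}{4w(1-w)},\qquad
\frac{d\log G}{dw}=-\frac{4w}{1-2w^2}-\frac1w+\frac1{1-w}.$$
This derivative is clearly negative for $w\le1/2$. For $1/2<w<2^{-1/2}$, its first term is below $-4$ and its last is below $4$. So $G$ is positive and strictly decreasing.

In the variables $(u,v)=(1/R,1/\theta)$, the gradient of $\log(2-\Theta(h))$ is $-h(A(uh),G(vh))$. The ratio of its entries is strictly monotone in $h$, so the differential is invertible. Two distinct points with the same image could be labelled so that $u<u'$ and $v'<v$. Then
$$\int_u^{u'}A(th)\,dt=\int_{v'}^vG(th)\,dt\qquad\text{for }h=h_1,h_2.$$
This is impossible: the left side is non-decreasing in $h$ and the right side is strictly decreasing.

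The last assertion follows for the TEG model, and is obvious for the Smith model. In the Brown--Resnick model, an identity on $(0,h_*)$ extends to $(0,\infty)$ by analyticity. Letting $h\to\infty$ isolates $\sigma$, and $\partial_\theta\Theta<0$ then deals with $\theta$.
\end{proof}

\subsection{Max-mixture models}
Let $X$ be a TEG process with extremal coefficient $\Theta_X$. Let $Y$ be an independent inverse max-stable process \cite{WT}, built from a max-stable process with extremal coefficient $\Theta_Y$. Both have unit Fr\'echet margins. For $a\in[0,1]$ and $b=1-a$, the max-mixture is $Z=\max(aX,bY)$. The three models of \cite{AMRV} are the following.
\begin{center}\smallskip
\begin{tabular}{lllll}
Model & $Y$ is inverse & Parameter $\psi$ & $d$ & Name in \cite{AMRV}\\ \hline
MS & Smith & $(a,R_X,\theta_X,\theta_Y)$ & 4 & MM1, Sections 3 and 5\\
MB & Brown--Resnick & $(a,R_X,\theta_X,\sigma,\theta_Y)$ & 5 & MM1, Section 6\\
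MT & TEG & $(a,R_X,\theta_X,R_Y,\theta_Y)$ & 5 & MM2, Section 3
\end{tabular}\smallskip
\end{center}
The parameter space is $\cP=[0,1]\times(0,\infty)^{d-1}$. In MS and MB we set $R_Y=\infty$. A subscript $0$ refers to a parameter $\psi_0$.

The bivariate copulas of $Z$ are given in \cite[Sections 2 and 3]{AMRV}. They are exchangeable and smooth on $(0,1)^2$, so $\bP(U=V)=0$. By \cite[Proposition 3.1]{AMRV} and its proof,
\begin{gather*}
\nu(h,\psi)=\tfrac12-M(a,\Theta_X(h),\Theta_Y(h)),\\
M(a,x,y)=\int_0^1u^{ax}\{2u^b-1+(1-u^b)^y\}\,du .
\end{gather*}
The function $M$ is continuous on $[0,1]\times[1,2]^2$. The term in braces is at least $u^{2b}$, so
\begin{equation}\label{mono}
\partial_xM<0,\quad\partial_yM<0\qquad(0<a<1).
\end{equation}
Direct integration gives
\begin{equation}\label{special}
\begin{aligned}
M(0,x,y)&=\frac1{1+y},& M(a,x,1)&=\frac1{2+a(x-1)},\\
M(1,x,y)&=\frac1{1+x},& M(a,x,2)&=\frac1{3+a(x-2)}.
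\end{aligned}
\end{equation}
For $0<a<1$, with $z=ax+1$, $p=z/b$ and $q=y+1$, it also gives
\begin{equation}\label{split}
M=Q+\beta,\qquad Q=\frac2{z+b}-\frac1z,\qquad
\beta=\frac{\Gamma(p)\Gamma(q)}{b\,\Gamma(p+q)} .
\end{equation}

\section{$F$-madogram of a max-mixture process at complex lags}\label{S3}

\subsection{Branches}
Let $x(h)$ and $y(h)$ be the formulas for $\Theta_X(h)$ and $\Theta_Y(h)$ below their ranges. Then $\frac12-\nu(h,\psi)=f_\psi^\varepsilon(h)$ with $\varepsilon=(\mathbf 1_{h<R_X},\mathbf 1_{h<R_Y})$, where the \emph{branches} are
$$f^{11}_\psi=M(a,x,y),\quad f^{10}_\psi=M(a,x,2),\quad f^{01}_\psi=M(a,2,y),\quad f^{00}_\psi=1/3 .$$
A component with index $1$ is called \emph{active}. We consider $f^\varepsilon_\psi$ on the whole interval $(0,R^\varepsilon)$, where $R^\varepsilon$ is the smallest range of an active component ($\infty$ if there is none).

By \eqref{special} and \eqref{split}, $f^\varepsilon_\psi$ extends meromorphically to $\{\re h>0\}\setminus[R^\varepsilon,\infty)$. So do its derivatives in $\psi$ when $0<a<1$. A linear identity between such functions on a real interval therefore holds also as $h\downarrow0$, and far out on the ray
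$$h=te^{i\pi/8},\qquad t\to\infty .$$

\subsection{Behaviour along the ray}
We write $g_1\asymp g_2$ if $|g_1/g_2|$ is eventually bounded above and away from zero. The letter $c$ denotes positive constants. Along the ray,
\begin{equation}\label{exp}
\begin{aligned}
1-w(h/\theta)&=\kappa+2^{-3/2}e^{-h/\theta}(1+o(1)),\\
1-\Phi(h/\theta)&\asymp t^{-1}e^{-h^2/(2\theta^2)};
\end{aligned}
\end{equation}
see \cite[Section 7.12]{NIST} for the second relation. In the first quadrant, $\alpha_2(u)=\frac{2i}\pi\{u\sqrt{u^2-1}-\log(u+\sqrt{u^2-1})\}$. Hence
\begin{equation}\label{alpha}
-\alpha(h/R)=\zeta/R^k+e_R(h),
\end{equation}
where $\zeta=h$ and $e_R=-1$ if $k=1$, and
$$\zeta=-\frac{2i}\pi h^2,\qquad e_R(h)=\frac{2i}\pi\Big(\log\frac{2h}R+\frac12\Big)+o(1)\qquad\text{if }k=2.$$
In both cases $|\arg\zeta|\le\pi/4$, $\re\zeta=ct^k$, $e_R=O(\log t)$ and $\re e_R=O(1)$.

In MS and MB, $y(h)$ tends at least exponentially fast to a limit $y_\infty\in(1,2]$, equal to $2$ and $2\Phi(\sigma/\sqrt2)$ respectively.

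\begin{Le}\label{ray}
Let $0<a<1$. The following hold along the ray, at the point $(a,x(h),y(h))$.
\begin{enumerate}
\item In MS and MB, $\beta\asymp t^{-k(1+y_\infty)}$. In MT, $\beta\asymp t^{-k/2}e^{-\gamma t^k}$, where $\gamma=\gamma(a,R_X,R_Y)>0$ is strictly decreasing in $R_Y$.
\item We have $\partial_xM\asymp t^{-2k}$. In MS and MB, $\partial_yM\asymp\beta\log t$, and in MT, $\partial_yM\asymp\beta$. Moving $(x,y)$ by $O(e^{-ct})$ multiplies each derivative by $1+o(1)$.
\item We have
\begin{equation}\label{asymptote}
1/f^{11}_\psi(h)=3-a\kappa\,\alpha(h/R_X)+o(1).
\end{equation}
The remainders here and in $e_R$ stay $o(1)$ after differentiation in $\psi$.
\end{enumerate}
\end{Le}

\begin{proof}
By \eqref{exp}, $x=2-\kappa\alpha(h/R_X)+O(e^{-ct})$. So $p\asymp z\asymp t^k$, and eventually $|\arg p|\le\pi/3$. In this sector, Stirling's formula and $\digamma(u):=\Gamma'(u)/\Gamma(u)=\log u+O(1/u)$ hold uniformly \cite[Section 5.11]{NIST}.

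(1) In MS and MB, $q\to1+y_\infty$ and $\beta\sim b^{-1}\Gamma(q)p^{-q}$, which gives the claim. In MT, put $p_1=a\kappa/(bR_X^k)$ and $q_1=\kappa/R_Y^k$. The differences $p-p_1\zeta$ and $q-q_1\zeta$ are $O(\log t)$ and have bounded real parts. Stirling's formula gives
\begin{gather*}
\log|\beta|=\re I(p,q)-\tfrac k2\log t+O(1),\\
I(p,q)=p\log p+q\log q-(p+q)\log(p+q).
\end{gather*}
The function $I$ is homogeneous of degree one. Its gradient at $(p_1\zeta,q_1\zeta)$ is therefore real and constant, and its Hessian nearby is $O(t^{-k})$. Hence $\re I(p,q)=I(p_1,q_1)\re\zeta+O(1)$. Finally, $I(p_1,q_1)$ is negative and strictly decreasing in $q_1$.

(2) We have
$$\partial_xM=\frac a{z^2}-\frac{2a}{(z+b)^2}+\frac ab\beta\{\digamma(p)-\digamma(p+q)\},\qquad
\partial_yM=\beta\{\digamma(q)-\digamma(p+q)\}.$$
The first brace is bounded and $\beta=o(z^{-2})$, so $\partial_xM\sim-a/z^2$. The second brace is equivalent to $-k\log t$ in MS and MB, and tends to $-\log(1+p_1/q_1)$ in MT. These estimates of the braces persist after a move of size $O(e^{-ct})$. In particular the gradient of $\log\beta$ stays $O(\log t)$, so the move multiplies $\beta$ by $1+o(1)$. The last claim follows.

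(3) We have $1/Q=z+2b+2b^2/(z-b)$ and $\beta=o(z^{-2})$. Therefore
$$1/M=z+2b+o(1)=3+a(x-2)+o(1),$$
which is \eqref{asymptote}. This calculation and the expansion of $e_R$ are uniform for $\psi$ in a small complex neighbourhood of the given parameter. Indeed, the sector condition and the decay of the exponentials persist there. So does $\re y_\infty>1$ in MS and MB, and $\re\{\zeta I(p_1,q_1)\}\le-ct^k$ in MT. Cauchy's inequalities then bound the derivatives of the remainders.
\end{proof}

\subsection{What one branch determines}

\begin{Pro}\label{rigid}
Let $0<a_0<1$ and $\varepsilon_0\ne00$.
\begin{enumerate}
\item Let $\psi\in\cP$. If a branch $f^\varepsilon_\psi$ equals $f^{\varepsilon_0}_{\psi_0}$ on a non-empty open interval, then $a=a_0$, and each component active in $\varepsilon_0$ has the same parameters in $\psi$ and $\psi_0$.
\item Let $v\in\R^d$. If $v\cdot\nabla_\psi f^{\varepsilon_0}_{\psi_0}$ vanishes on such an interval, then the coordinates of $v$ belonging to $a$ and to the active components are zero.
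\end{enumerate}
\end{Pro}

\begin{proof}
As $h\downarrow0$, $x$ and $y$ tend to $1$ and their gradients in $\psi$ tend to $0$. By \eqref{special}, for $0<a<1$ the branches $11$, $10$, $01$, $00$ tend respectively to
\begin{equation}\label{zero}
\frac12,\qquad\frac1{3-a},\qquad\frac1{2+a},\qquad\frac13 .
\end{equation}
For $a\in\{0,1\}$, a branch is $1/3$, $1/(1+x)$ or $1/(1+y)$, with limit $1/3$ or $1/2$.

\emph{Step 1: one active component.} Let $\varepsilon_0\in\{10,01\}$. In (1), the common limit lies in $(1/3,1/2)$, so $0<a<1$ and $\varepsilon\in\{10,01\}$. Along the ray, $f^{10}_\psi\to0$. In contrast, $f^{01}_\psi$ tends to $M(a,2,y_\infty)>0$ in MS and MB. In MT its term $\beta\asymp q^{-p}$ tends to $0$, so it tends to $Q=3a/\{(2a+1)(a+2)\}>0$. Thus $\varepsilon=\varepsilon_0$, and \eqref{zero} gives $a=a_0$. We conclude by \eqref{mono} and Lemma \ref{two}. In (2), letting $h\downarrow0$ gives $v_a=0$, and we conclude in the same way.

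From now on $\varepsilon_0=11$.

\emph{Step 2: the parameters $a$ and $R_X$.} By \eqref{alpha}, the function $a\alpha(h/R)$, known up to $o(1)$, determines $a$: use the constant term if $k=1$, and the coefficient of $\log h$ if $k=2$. The coefficient of $\zeta$ determines $a/R^k$.

In (1), suppose that $a\in\{0,1\}$. Then $1/f^\varepsilon_\psi$ is either bounded along the ray or of the form $3-\kappa\alpha(h/R)+o(1)$. Both contradict \eqref{asymptote} for $\psi_0$, because $0<a_0<1$. So $0<a<1$, and $\varepsilon=11$ by \eqref{zero}. Now \eqref{asymptote} gives $a=a_0$ and $R_X=R_{X,0}$. In (2), the differentiated expansion gives $v_a=0$ and $v\cdot\nabla(a/R_X^k)=0$, so $v_{R_X}=0$.

\emph{Step 3: end of the proof of (1).} Say that a function has \emph{type} $(m,j)$ if it is $\asymp t^m(\log t)^je^{-\lambda t-\mu t^2}$ for some real $\lambda,\mu$. The ratio of two functions of different types tends to $0$ or to $\infty$ in modulus.

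We have $Q-Q_0=\beta_0-\beta$. If $\theta_X=\theta_{X,0}$, the left side is zero. Otherwise, $x-x_0$ has type $(k,0)$ by \eqref{exp}, so $Q-Q_0\asymp(x-x_0)z^{-2}$ has type $(-k,0)$. Suppose that $\sigma\ne\sigma_0$ in MB, or that $R_Y\neq R_{Y,0}$ in MT. By Lemma \ref{ray}(1), one of $\beta,\beta_0$ dominates the other. The right side then has type $(m,0)$, with $m<-2k$ in MB and $m=-k/2$ in MT. This is a contradiction.

Only $\theta_X$ and $\theta_Y$ may now differ from their true values, so $x-x_0$ and $y-y_0$ are $O(e^{-ct})$. Integrating the gradient of $M$ along a segment and using Lemma \ref{ray}(2), we get
$$0=(x-x_0)\,\partial_xM\,(1+o(1))+(y-y_0)\,\partial_yM\,(1+o(1)).$$
The first term is zero if $\theta_X=\theta_{X,0}$, and has type $(-k,0)$ otherwise. The second is zero if $\theta_Y=\theta_{Y,0}$. Otherwise, by \eqref{exp}, $y-y_0$ has type $(-1,0)$, $(0,0)$ or $(k,0)$ in MS, MB and MT respectively. The second term then has a type with $j=1$ in MS and MB, and type $(k/2,0)$ in MT. The two terms cannot cancel, so both are zero and $\psi=\psi_0$.

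\emph{Step 4: end of the proof of (2).} Put $m=-k(1+y_\infty)$. Differentiating $x$ and $y$ and using Lemma \ref{ray}, we find these types for the remaining derivatives of $f^{11}$:
$$\begin{array}{c|ccc}
 &\partial_{\theta_X}&\partial_{\theta_Y}&\partial_\sigma\text{ or }\partial_{R_Y}\\ \hline
\mathrm{MS}&(1-k,0)&(m+1,1)&\\
\mathrm{MB}&(1-k,0)&(m+1,1)&(m,1)\\
\mathrm{MT}&(1-k,0)&(1+k/2,0)&(k/2,0)
\end{array}$$
The types in each row are distinct. In a non-trivial linear combination one term would dominate the others, so $v=0$.
\end{proof}

\section{Model inference}\label{S4}

Let $\cH\subset(0,\infty)$ be finite, and put $\nu_\cH(\psi)=(\nu(h,\psi))_{h\in\cH}$. This map is continuous on $\cP$. If $0<a_0<1$ and no lag equals a range of $\psi_0$, it is analytic near $\psi_0$, and $J$ denotes its Jacobian matrix at $\psi_0$. Unless stated otherwise, the model is any of MS, MB and MT.

\subsection{Identification from finitely many lags}
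Fix $\psi_0\in\cP$. For each $\psi\in\cP$, form the set of all isolated zeros of the finitely many real functions $f^\varepsilon_\psi-f^{\varepsilon_0}_{\psi_0}$. If $0<a_0<1$, form also, for each $v\in\R^d$, the set of all isolated zeros of the functions $v\cdot\nabla_\psi f^{\varepsilon_0}_{\psi_0}$. We call these the \emph{exceptional sets} of $\psi_0$. The first two parts of the next lemma adapt the argument of \cite{So}.

\begin{Le}\label{generic}
\begin{enumerate}
\item The $(d+1)$-tuples whose entries all lie in one exceptional set of $\psi_0$ form a Lebesgue null set $\cN(\psi_0)$.
\item The $(2d+1)$-tuples whose entries all lie in one exceptional set of some $\psi_0\in\cP$ form a null set $\cN$.
\item There is an integer $K$ such that every exceptional set of every $\psi_0$ has fewer than $K$ elements.
\end{enumerate}
\end{Le}

\begin{proof}
Treat separately the parts $a=0$, $0<a<1$ and $a=1$ of $\cP$. We then have finitely many functions $g(\omega,h)$, analytic on open subsets of $\R^n\times(0,\infty)$. In (1), $\omega$ is $\psi$ or $v$, and $n\le d$. In (2), $\omega$ also includes $\psi_0$, and $n\le2d$. An isolated zero of $g(\omega,\cdot)$ is a simple zero of some $\partial_h^jg(\omega,\cdot)$. By the implicit function theorem, all such pairs $(\omega,h)$ lie on countably many smooth graphs $h=\varphi(\omega)$. So the tuples in question lie in countably many smooth images of open subsets of $\R^n$. As the tuples have more than $n$ entries, these images are null.

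For (3), the real field has an o-minimal expansion that defines $\exp$ and the restriction of $\Gamma$ to $(0,\infty)$ \cite{DS}. Its Pfaffian closure is o-minimal and defines the antiderivatives of its continuous definable functions on intervals \cite{Sp}. In particular it defines $\Phi$ and $\alpha_2$. By \eqref{special} and \eqref{split}, the exceptional sets form definable families of discrete subsets of $\R$. In an o-minimal structure, such sets are finite and of bounded size \cite[Chapter 3]{Dr}.
\end{proof}

Call a lag \emph{informative} if $\nu(h,\psi_0)<1/6$, that is, if the process is not independent at that lag. For $0<a_0<1$ this means $h<\max(R_{X,0},R_{Y,0})$, which always holds in MS and MB. We say that $\cH$ satisfies \textbf{Condition (H)} if it contains one of the following:
\begin{itemize}
\item[(H1)] $d+1$ informative lags forming a vector outside $\cN(\psi_0)$;
\item[(H2)] $2d+1$ informative lags forming a vector outside $\cN$;
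\item[(H3)] any $K$ informative lags.
\end{itemize}
In each case, no exceptional set of $\psi_0$ contains all the informative lags of $\cH$. We say that $\cH$ satisfies \textbf{Condition (C)} if at least two of its lags are smaller than $\min(R_{X,0},R_{Y,0})$.

\begin{Th}\label{ident}
Let $0<a_0<1$.
\begin{enumerate}
\item Under (H) and (C), $\psi_0$ is the only solution in $\cP$ of $\nu_\cH(\psi)=\nu_\cH(\psi_0)$. If moreover no lag equals a range of $\psi_0$, then $J$ has rank $d$.
\item If (C) fails, this equation has other solutions arbitrarily close to $\psi_0$.
\end{enumerate}
\end{Th}

\begin{proof}
(1) Let $\psi$ be a solution. Choose an informative lag $h\in\cH$ outside the exceptional set attached to $\psi$. The branches of $\psi$ and $\psi_0$ in force at $h$ agree at $h$. This zero of their difference is not isolated, so they agree on an interval. By Proposition \ref{rigid}, $a=a_0$ and at least one component has the same parameters in $\psi$ and $\psi_0$. If both components of $\psi_0$ are active at $h$, we are done. Otherwise the remaining component is a TEG one. By \eqref{mono}, its extremal coefficients under $\psi$ and $\psi_0$ agree on all of $\cH$. At the two lags given by (C) they are smaller than $2$, so both ranges exceed these lags. Lemma \ref{two} gives $\psi=\psi_0$.

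Let $Jv=0$, and choose an informative lag outside the exceptional set attached to $v$. In the same way, Proposition \ref{rigid}(2) shows that $v$ vanishes, except perhaps on the two parameters of one TEG component. At the two lags given by (C), \eqref{mono} and the invertibility in Lemma \ref{two} show that these coordinates vanish too.

(2) Some TEG component has at most one lag below its range $R$. Decrease $R$ slightly. If there is such a lag, adjust $\theta$ so that $\Theta$ keeps its value there; this is possible since $\partial_\theta\Theta\ne0$. At the other lags $\Theta$ remains equal to $2$.
\end{proof}

\subsection{The case of $d$ lags}
The next result disproves the conjecture of \cite[Remark 4.1]{AMRV} for every design with $d$ lags. The failure occurs with all lags inside the ranges and with invertible Jacobians.

\begin{Th}\label{fail}
Let $\cH=\{h_1<\dots<h_d\}$ be arbitrary. There are disjoint non-empty open sets
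$$O_0,O_1\subset\{\psi:\ 0<a<1,\ \min(R_X,R_Y)>h_d\}$$
which $\nu_\cH$ maps diffeomorphically onto the same open subset of $\R^d$.
\end{Th}

\begin{remark}\label{sharp}
Fix $\psi_0\in O_0$, and let $\psi_1\in O_1$ have the same image. By the implicit function theorem, a second solution near $\psi_1$ persists for all designs near $\cH$. So $d+1$ cannot be replaced by $d$ in (H1).
\end{remark}

\begin{proof}
We work near $\theta_X=\theta_Y=0$. Let $\omega$ collect the other $d-2$ parameters, with ranges above $h_d$. Put $\xi_j=e^{-h_j/\theta_X}$. Put $\eta_j=e^{-h_j/\theta_Y}$ in MB and MT, and $\eta_j=\Phi(-h_j/\theta_Y)$ in MS. Then
$$G_j:=\tfrac12-\nu(h_j,\psi)=m_j(\omega,\xi_j,\eta_j),$$
where $m_j$ is smooth near $(\omega,0,0)$. By \eqref{mono}, its derivatives in its last two arguments are positive.

Use $\xi=\xi_1$ and $\eta=\eta_1$ as coordinates in place of $\theta_X$ and $\theta_Y$. With $\rho_j=h_j/h_1$, we have $\xi_j=\xi^{\rho_j}$, and $\eta_j=\eta^{\rho_j}$ or $\eta_j=\Phi(\rho_j\Phi^{-1}(\eta))$. In the last case, $\eta_j'=\rho_j\exp\{-(\rho_j^2-1)\Phi^{-1}(\eta)^2/2\}$. So in all cases, as $\xi,\eta\downarrow0$,
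\begin{equation}\label{scales}
0<\xi_2',\eta_2'\to0,\qquad \xi_j'=o(\xi_2'),\quad\eta_j'=o(\eta_2')\quad(j\ge3).
\end{equation}
For $j\ge2$, extend $\xi_j$ and $\eta_j$ by $0$ to non-positive arguments. Then each $G_j$ is $C^1$ in $(\omega,\xi,\eta)$ near $\xi=\eta=0$.

\emph{Step 1: a base point.} We find $\omega_*$ such that $\partial_\omega(G_3,\dots,G_d)$ is invertible at $(\omega_*,0,0)$. We have $m_j(\omega,0,0)=\bar f_\omega(h_j)$, where
$$\bar f_\omega(h)=M(a,2-\kappa\alpha(h/R_X),\bar y),$$
with $\bar y=y_\infty$ in MS and MB, and $\bar y=2-\kappa\alpha(h/R_Y)$ in MT. Lemma \ref{ray}(3) holds for $\bar f_\omega$ with the same proof, the remainders coming from \eqref{exp} being absent. As in Step 2 of the proof of Proposition \ref{rigid}, a linear relation between the derivatives $\partial_\omega\bar f_\omega$ cannot involve $a$ or $R_X$. The remaining derivative, if there is one, is non-zero by \eqref{mono}. So, at any $\omega$ with $0<a<1$, these $d-2$ functions are linearly independent.

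They are analytic at $h=0$. Their span therefore has a basis $g_i(h)=h^{n_i}(1+O(h))$, $3\le i\le d$, with distinct integers $n_i$. As $\tau\downarrow0$,
$$\det\big(g_i(\tau h_j)\big)_{3\le i,j\le d}=\tau^{\sum n_i}\big\{\det(h_j^{n_i})+o(1)\big\}.$$
The last determinant is non-zero by Descartes' rule of signs. In $\bar f_\omega$, multiplying the lags by $\tau$ amounts to dividing the ranges by $\tau$. A small $\tau$ thus gives $\omega_*$, with ranges above $h_d$.

\emph{Step 2: a fold.} At $(\omega_*,0,0)$ we have $\partial_\xi G_1,\partial_\eta G_1>0$, and $\partial_\xi G_j=\partial_\eta G_j=0$ for $j\ge2$. So $(\xi,G_1,G_3,\dots,G_d)$ is a $C^1$ coordinate system near this point. The level sets of $(G_1,G_3,\dots,G_d)$ are curves parametrized by $\xi$. Along them, $d\eta/d\xi=-c+o(1)$ with $c>0$, where $o(1)$ refers to the approach to $(\omega_*,0,0)$. Differentiating the constants $G_3,\dots,G_d$ and using \eqref{scales} gives $d\omega/d\xi=o(\xi_2'+\eta_2')$. Hence, for some $c_1,c_2>0$,
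$$\frac{dG_2}{d\xi}=(c_1+o(1))\,\xi_2'(\xi)-(c_2+o(1))\,\eta_2'(\eta).$$

Follow the curve that starts at $(\omega_*,0,\eta_*)$, with $\eta_*>0$ small. It reaches $\eta=0$ at some positive $\xi_*=O(\eta_*)$. The derivative of $G_2$ is negative at $\xi=0$ and positive at $\xi=\xi_*$. So the minimum of $G_2$ on this arc is smaller than both end values. By Sard's theorem in dimension one, $G_2$ has a regular value above this minimum and below both end values. It is taken at two interior points of the arc. There $\xi,\eta>0$, so these points are parameters of the model. They have the same image under $(G_1,\dots,G_d)$, and the Jacobian is invertible at both. The inverse function theorem gives $O_0$ and $O_1$.
\end{proof}

\subsection{Semi-parametric estimation by non-linear least squares}
We observe the first $N$ terms of a strictly stationary sequence $(Z^n(s_1),\dots,Z^n(s_D))$, $n\in\mathbb Z$, with continuous margins. Each $h\in\cH$ is attached to a pair of sites at distance $h$, with probability integral transforms $(U^n_h,V^n_h)$. We assume that this pair has the copula of the model with parameter $\psi_0$.

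With \emph{known margins}, put
$$\widehat\nu_h=\frac1{2N}\sum_{n=1}^N|U_h^n-V_h^n|,\qquad \ell^n_h=\tfrac12|U_h^n-V_h^n|.$$
With \emph{ranks}, compute $\widehat\nu_h$ from the empirical marginal distribution functions instead, and put
$$\ell^n_h=\max(U^n_h,V^n_h)-\tfrac12\{\delta_h(U^n_h)+\delta_h(V^n_h)\}.$$
Let $\Psi\subset\cP$ be compact and contain $\psi_0$. The estimator is any measurable choice
$$\widehat\psi_N\in\argmin_{\psi\in\Psi}\|\widehat\nu-\nu_\cH(\psi)\|^2 .$$
With known margins this is the estimator of \cite{AMRV}, since the two criteria differ by a term free of $\psi$.

\begin{Th}\label{main}
Let $0<a_0<1$, and assume (H) and (C). The following hold with known margins and with ranks.
\begin{enumerate}
\item If the sequence is ergodic, then $\widehat\psi_N\to\psi_0$ almost surely.
\item If the sequence is i.i.d.\ and no lag equals a range of $\psi_0$, there are $C,c>0$, depending on $\psi_0$, $\Psi$ and $\cH$, such that
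$$\bP(\|\widehat\psi_N-\psi_0\|>u)\le Ce^{-cNu^2}\qquad(N\ge1,\ u>0).$$
\item Suppose that no lag equals a range of $\psi_0$, that $\psi_0$ is interior to $\Psi$, and that the strong mixing coefficients are $O(n^{-r})$ for some $r>1$. Then $\sqrt N(\widehat\psi_N-\psi_0)$ converges in law to a centred normal vector with covariance
$$(J^TJ)^{-1}J^T\Sigma J(J^TJ)^{-1},\qquad \Sigma=\sum_{n\in\mathbb Z}\mathrm{Cov}(\ell^0,\ell^n).$$
\end{enumerate}
\end{Th}

\begin{remark}
With $d$ lags, conclusion (1) can fail. Take $\psi_0,\psi_1$ as in Remark \ref{sharp}, both interior to $\Psi$. Almost surely, for large $N$, a point of $O_1$ fits $\widehat\nu$ exactly. These points are least squares estimators, and they converge to $\psi_1$.
\end{remark}

\begin{proof}
Let $\Delta_N$ be the largest uniform distance between the identity and the empirical distribution function of one of the samples $(U_h^n)_{n\le N}$, $(V_h^n)_{n\le N}$. The two versions of $\widehat\nu_h$ differ by at most $\Delta_N$. By the definition of $\widehat\psi_N$,
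\begin{equation}\label{basic}
\|\nu_\cH(\widehat\psi_N)-\nu_\cH(\psi_0)\|\le2\|\widehat\nu-\nu_\cH(\psi_0)\| .
\end{equation}

(1) By the ergodic theorem and the Glivenko--Cantelli argument, $\Delta_N\to0$ and $\widehat\nu\to\nu_\cH(\psi_0)$ almost surely. By \eqref{basic} and Theorem \ref{ident}, the only limit point of $\widehat\psi_N$ in the compact set $\Psi$ is $\psi_0$.

(2) There is a constant $C$ such that
\begin{equation}\label{lip}
\|\psi-\psi_0\|\le C\|\nu_\cH(\psi)-\nu_\cH(\psi_0)\|\qquad(\psi\in\Psi).
\end{equation}
Near $\psi_0$ this holds because $J$ has rank $d$. Elsewhere it follows from identification and compactness. Now use \eqref{basic}, Hoeffding's inequality for the version of $\widehat\nu$ with known margins, and the Dvoretzky--Kiefer--Wolfowitz inequality for $\Delta_N$.

(3) We first show that
\begin{equation}\label{lin}
\widehat\nu-\nu_\cH(\psi_0)=\frac1N\sum_{n=1}^N(\ell^n-\bE\ell^n)+o_P(N^{-1/2}).
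\end{equation}
Only ranks need an argument. Fix $h$ and omit it. Let $e_N$ and $\tilde e_N$ be the empirical distribution functions of $(U^n)$ and $(V^n)$, minus the identity. Under our mixing rate, $\sqrt Ne_N$ and $\sqrt N\tilde e_N$ converge weakly, for the uniform norm, to Gaussian processes with continuous paths (see \cite[Chapter 7]{Rio} or \cite{Bu}). In particular $\Delta_N=O_P(N^{-1/2})$.

Apply the inequality $\big||u+e|-|u|-e\sgn u\big|\le2|e|\mathbf 1_{|u|\le|e|}$ to each term. The rank version of $\widehat\nu$ minus the version with known margins is then
\begin{equation}\label{corr}
\frac1{2N}\sum_{n=1}^N\sgn(U^n-V^n)\{e_N(U^n)-\tilde e_N(V^n)\},
\end{equation}
up to an error of at most $2\Delta_NN^{-1}\#\{n\le N:|U^n-V^n|\le2\Delta_N\}$. This error is $o_P(N^{-1/2})$, because $\bP(U=V)=0$.

By asymptotic equicontinuity, $\sqrt Ne_N$ and $\sqrt N\tilde e_N$ are uniformly approximated in probability by step functions on a fixed fine grid, with $O_P(1)$ values. Applying the ergodic theorem on each cell shows that \eqref{corr} equals
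$$\frac12\int\sgn(u-v)\{e_N(u)-\tilde e_N(v)\}\,d\mu(u,v)+o_P(N^{-1/2}),$$
where $\mu$ is the law of $(U,V)$. By exchangeability,
$$\int\sgn(u-v)\mathbf 1_{u\ge t}\,d\mu=\bP(\max(U,V)\ge t)-(1-t)=t-\delta(t),$$
and similarly with $u$ and $v$ exchanged. So each observation contributes, up to centring,
$$\tfrac12\{|U-V|+U-\delta(U)+V-\delta(V)\}=\ell .$$
This proves \eqref{lin}.

The central limit theorem for bounded stationary sequences with summable strong mixing coefficients \cite{Ib} now shows that $\sqrt N\{\widehat\nu-\nu_\cH(\psi_0)\}$ is asymptotically normal with covariance $\Sigma$. By \eqref{basic} and \eqref{lip}, $\widehat\psi_N-\psi_0=O_P(N^{-1/2})$. With probability tending to one, $\widehat\psi_N$ is thus an interior critical point of the criterion. Expanding the first order condition gives
$$\widehat\psi_N-\psi_0=(J^TJ)^{-1}J^T\{\widehat\nu-\nu_\cH(\psi_0)\}+o_P(N^{-1/2}),$$
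and the result follows.
\end{proof}

\subsection{The cases $a_0=0$ and $a_0=1$}
Here one component is absent, and its parameters cannot be estimated. In MT, \eqref{special} shows that the madogram cannot even separate $a=0$ from $a=1$. The other two models do not have this defect.

\begin{Pro}\label{ends}
In MS or MB, let $a_0\in\{0,1\}$. Assume (H), and let the sequence be ergodic. Then the estimators of $a$ and of the parameters of the component that is present are strongly consistent.
\end{Pro}

\begin{proof}
By \eqref{basic}, almost surely every limit point $\psi$ satisfies $\nu_\cH(\psi)=\nu_\cH(\psi_0)$. As in the proof of Theorem \ref{ident}, a branch of $\psi$ then equals a non-constant branch of $\psi_0$ on an interval. If $0<a<1$, Proposition \ref{rigid}, with $\psi$ and $\psi_0$ exchanged, gives $a_0=a$, which is false. So $a\in\{0,1\}$, and each of the two branches has the form $1/(1+x)$ or $1/(1+y)$. Along the ray $x$ is unbounded and $y$ is bounded, so $a=a_0$. Lemma \ref{two} concludes the proof.
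\end{proof}

\section{Randomly located sites}\label{S5}

Suppose that the $D$ sites have a joint density. We work conditionally on them, and let $\cH$ be the set of their pairwise distances. The distances from one site to the others have a joint density, so they almost surely avoid any given null set. The lags are also almost surely distinct, and different from the ranges of a given $\psi_0$.

Let $0<a_0<1$. In MS and MB every lag is informative. Hence (H1) holds almost surely when $D\ge d+2$. When $D\ge2d+2$, almost surely (H2) holds for all such $\psi_0$ at once. In MT the same conclusions hold whenever some site has $d+1$, respectively $2d+1$, other sites at distance less than $\max(R_{X,0},R_{Y,0})$.

The simulation study of \cite[Section 5]{AMRV} uses MS with $R_{X,0}=1/2$ and $50$ uniform sites in the unit square. One of the nine squares of side $1/3$ contains at least six sites, and its diameter is less than $1/2$. So (H) and (C) hold almost surely. This design therefore meets the conditions on the lags in Theorem \ref{main} for the values $a_0=0.25$, $0.5$ and $0.75$ used there. It meets those of Proposition \ref{ends} for $a_0=0$ and $a_0=1$.

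\section{Conclusions}\label{S6}

For the three max-mixture models of \cite{AMRV}, with mixing coefficient in $(0,1)$, the injectivity hypothesis can be replaced by conditions on the design. Two lags must lie below every range. Given this, $d+1$ generic informative lags identify the parameter, whereas no set of $d$ lags gives an injective madogram. The same argument gives the rank condition needed for asymptotic normality. Our proof gives no value for $K$, and we do not know whether $2d+1$ can be lowered in (H2). The limit law at $a_0\in\{0,1\}$ is not treated.

\end{document}
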